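\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{exmp}{Example}
\newtheorem{remark}{Remark}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\eps}{\varepsilon}

\title{$Q$ statistics in data depth: a short proof of the $m^{-1}$ remainder rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $Q$ statistic of Liu and Singh (1993) compares two multivariate samples through their depth ranks. Under the null hypothesis, $Q-1/2$ is a difference of two averages of uniform variables plus a remainder. The main theorem of Gao, Chen, Shi and Yang (2024) gives this remainder the rate $m^{-1}$, up to a term for ties. Their proof combines the Hoeffding decomposition, the Cox--Reid expansion and a long covariance calculation. We prove the theorem in about a page, by conditioning on the reference sample and enclosing each depth rank between two values of a uniform empirical distribution function. The argument needs fewer assumptions, removes the term for ties, and gives an explicit mean square bound.
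\end{abstract}

{\small\noindent\textbf{Keywords:} data depth, two-sample test, rank sum, conditional variance, convergence rate}

\section{Introduction}

Given independent random samples $X_1,\dots,X_m$ from $F$ and $Y_1,\dots,Y_n$ from $G$, the two-sample problem is to test
$$H_0:F=G\quad\text{against}\quad H_1:F\neq G.$$
On the real line, the test of Mann and Whitney \cite{mw} does this by counting the pairs with $X_i\le Y_j$. In $\mathbb R^d$ the missing order can be supplied by a depth function $D(x;F)\in[0,1]$, which measures how central the point $x$ is for $F$. This leads to the statistic of Liu and Singh \cite{ls},
$$Q(F_m,G_n)=\frac1{mn}\sum_{i=1}^m\sum_{j=1}^n I\big(D(X_i;F_m)\le D(Y_j;F_m)\big),$$
where $F_m$ and $G_n$ are the empirical distributions and $I(\cdot)$ denotes an indicator. It is harder to analyse than the Mann--Whitney statistic because the order is estimated from one of the samples being ranked.

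Zuo and He \cite{zh} gave a linear approximation of $Q(F_m,G_n)$ for general depths. Gnettner et al.\ \cite{gkn} closed a gap in that work. For a tie-corrected statistic under $H_0$ they obtained a remainder of order $m^{-3/4}$ at best for general depths, and they found the order $m^{-1}$ for $Q(F_m,G_n)+Q(G_n,F_m)-1$ in the case of the univariate halfspace depth. The remainder matters because the linear terms cancel in this sum, which Chen et al.\ \cite{cls} use as a test statistic. Gao et al.\ \cite[Theorem 2]{gao} then introduced two further assumptions and obtained the general rate $O_p(m^{-1})+o(\rho_m)$, where $\rho_m$ controls ties. Their proof uses the Hoeffding decomposition, an expansion of Cox and Reid \cite{cr} and six auxiliary lemmas. The same method is carried one order further in \cite{deepeast}. We know of no other proof of the theorem.

This paper addresses three questions:
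\begin{itemize}
\item Can the rate $m^{-1}$ be reached without expanding a distribution function?
\item Which of the assumptions in \cite{gao} are needed?
\item What remains to be checked for a depth that does not satisfy them?
\end{itemize}
We answer them by bounding the conditional mean and the conditional variance of the remainder, given the reference sample. Both bounds come from one pointwise inequality, averaged over $y$ for the mean and over $x$ for the variance.

Section 2 describes the decomposition, fixes the meaning of the assumptions, and gives the results, three examples and the consequences for some variants of $Q$. Section 3 is a short discussion. The Appendix contains the complete proof, which uses no result from the papers above.

\section{Asymptotic expansion of the $Q$ statistic}

Throughout, $F=G$, $m,n\ge2$, $\bX=(X_1,\dots,X_m)$, and $X\sim F$ is independent of both samples. All functions and suprema are taken to be measurable. As in \cite{gao,zh}, put
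$$I(x,y,F)=I\big(D(x;F)\le D(y;F)\big),\qquad I(x,y,F_m,F)=I(x,y,F_m)-I(x,y,F).$$
Let $H$ be the distribution function of $D(X;F)$, written $F_{D(X;F)}$ in \cite{gao}. It is continuous under either A1 or A5 below. Following \cite{ls}, set
$$u(x)=H\big(D(x;F)\big),\qquad U_i=u(X_i),\qquad V_j=u(Y_j).$$
The $U_i$ and $V_j$ are then independent and uniform on $[0,1]$. Their averages are $\bar U$ and $\bar V$.

\subsection{Conditional decomposition}

The remainder to be bounded is
$$R_{mn}=Q(F_m,G_n)-\tfrac12-(\bar V-\bar U).$$
Since $\int I(X_i,y,F)\,dF(y)=1-U_i$, we have
\begin{equation}\label{ai}
a_i:=\int I(X_i,y,F_m,F)\,dF(y)=\int I(X_i,y,F_m)\,dF(y)-(1-U_i).
\end{equation}
The conditional mean of the remainder is therefore
\begin{equation}\label{B}
B_m:=E(R_{mn}\mid\bX)=\frac1m\sum_{i=1}^m(a_i+1-U_i)-1+\bar U=\frac1m\sum_{i=1}^m a_i ,
\end{equation}
and the only decomposition we use is
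\begin{equation}\label{total}
ER_{mn}^2=E(R_{mn}-B_m)^2+EB_m^2 .
\end{equation}

\subsection{Assumptions}

We keep the labels of \cite{gao}, omitting A2, which is not a hypothesis of the theorem. Let $e(x)=D(x;F_m)-D(x;F)$ and $\Delta_m=\sup_x|e(x)|$. With the samples held fixed, define
$$\eta_l(z,\xi)=E_X\big[\big(e(z)-e(X)\big)^l\,\big|\,D(X;F)=\xi\big],\qquad l=1,2.$$
Its value $\eta_l(z)$ at $\xi=D(z;F)$ is the quantity $\eta_l(z;F_m,F)$ of \cite{gao}. Below, $\Gamma_m$ is a $\sigma$-field associated with the reference sample.

\begin{itemize}
\item[A1.] There is a constant $C$ such that $P(s\le D(X;F)\le t)\le C(t-s)$ for $0\le s\le t\le1$.
\item[A3.] $E\Delta_m^\alpha=O(m^{-\alpha/2})$.
\item[A4.] $E\sum_c P\big(D(X;F_m)=c\mid\bX\big)^2=o(\rho_m)$, the sum being over the atoms $c$.
\item[A5.] $H$ has a density $f$, and the following hold.
\begin{itemize}
\item[(i)] Given $\Gamma_m$, the values of $\eta_1$ at two different observations from the same sample are independent, and $f(D(z;F))\eta_1(z)$ has mean zero for $z=X_i$ and $z=Y_j$.
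\item[(ii)] $\sup_\xi\big|\frac{\partial}{\partial\xi}\{f(\xi)\eta_2(z,\xi)\}\big|=O_p(m^{-1})$ for $z=X_i$ and $z=Y_j$, where $\xi$ ranges over a subinterval of $[0,1]$ that carries $H$.
\end{itemize}
\item[A6.] Given $\Gamma_m$, the variable $I(X_i,Y_j,F_m,F)$ has mean zero, and it is independent of $I(X_k,Y_l,F_m,F)$ whenever $i\ne k$ and $j\ne l$.
\end{itemize}

\begin{remark}\label{reading}
The notation for A5(ii) in \cite{gao} is abbreviated, and we have written the condition out as it is used there. It controls the second-order Cox--Reid term in the expansion of $P_X\big(D(X;F)+e(X)-e(z)\le\xi\big)$. Thus the partial derivative is in $\xi$ with $z$ fixed, the bound is on its absolute value, and it is applied at the observations of both samples. As usual, a variable said to be $O_p(m^{-1})$ is real-valued. Apart from the existence of $f$, all we take from A5 is the following consequence of the mean value theorem:
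\begin{equation}\label{finite}
\text{almost surely, $\xi\mapsto f(\xi)\eta_2(z,\xi)$ is bounded, for $z=X_i$ and $z=Y_j$.}
\end{equation}
Remark \ref{other} and Example \ref{counter} deal with two other ways of reading the derivative.
\end{remark}

\subsection{Asymptotic expansions}

The first result holds for each fixed $m$ and $n$. In it, $D(\cdot;F_m)$ may be any function determined by $\bX$, and it may have ties.

\begin{theorem}\label{T1}
Let $F=G$ and let $H$ be continuous. Suppose that $\eps$ is a function of $\bX$ such that $|H(D(x;F_m))-u(x)|\le\eps$ for all $x$. Then
\begin{equation}\label{var}
E(R_{mn}-B_m)^2\le\frac{8E\eps^2}{n}+\frac{2}{3mn}.
\end{equation}
If A6 holds as well, then
\begin{equation}\label{mean}
EB_m^2\le\frac{4E\eps^2}{m}.
\end{equation}
\end{theorem}

Under A1 one can take $\eps=C\Delta_m$. Lemma \ref{L1} in the Appendix shows that under A5 either A1 holds or estimating the depth has no effect on $Q$. This gives the main theorem.

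\begin{theorem}\label{T2}
Assume $F=G$, A3 with $\alpha=2$, A6, and at least one of A1 and A5. Then
\begin{align*}
Q(F_m,G_n)-\frac12&=\frac1n\sum_{j=1}^n\Big[H\big(D(Y_j;F)\big)-\frac12\Big]+\frac1m\sum_{i=1}^m\Big[\frac12-H\big(D(X_i;F)\big)\Big]+R_{mn},\\
Q(G_n,F_m)-\frac12&=\frac1n\sum_{j=1}^n\Big[\frac12-H\big(D(Y_j;F)\big)\Big]+\frac1m\sum_{i=1}^m\Big[H\big(D(X_i;F)\big)-\frac12\Big]+\tilde R_{mn},
\end{align*}
where
$$ER_{mn}^2=O\Big(\frac1{m^2}+\frac1{mn}\Big),\qquad E\tilde R_{mn}^2=O\Big(\frac1{n^2}+\frac1{mn}\Big).$$
In particular, both remainders are $O_p(m^{-1})$ when $m/n$ tends to a positive constant.
\end{theorem}

\begin{remark}
Theorem 2 of \cite{gao} assumes A3 with $\alpha=2$ and A4--A6, with $m/n$ tending to a positive constant, and concludes that both remainders are $O_p(m^{-1})+o(\rho_m)$. It is contained in Theorem \ref{T2}. We do not use A4, A5(i) or the rate in A5(ii).
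\end{remark}

\begin{remark}
Conditioning on $\bX$ goes back to Zuo and He \cite[proof of Lemma 1(iii)]{zh}. So does the observation that two points can change order only if their depths differ by at most $2\Delta_m$; see also \cite[Lemma A.2]{gkn}. Zuo and He move the square inside the average over $i$. This leaves the probability of a band of width $4\Delta_m$ and gives the rate $m^{-1/4}n^{-1/2}$. We average over $i$ first, and obtain essentially the square of that probability, hence the rate $m^{-1/2}n^{-1/2}$. Bracketing by shifted empirical distribution functions is a familiar device for residual empirical processes; see, for example, \cite{koul}. The use of A6 to remove cross terms is from \cite{gao}.
\end{remark}

\subsection{Verifications of assumptions}

By \eqref{var}, if $E\eps^2=O(m^{-1})$ and $m/n$ tends to a positive constant, then
\begin{equation}\label{criterion}
R_{mn}=O_p(m^{-1})\quad\text{if and only if}\quad B_m=O_p(m^{-1}).
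\end{equation}
This needs neither A5 nor A6. The first two examples check $B_m=O_p(m^{-1})$ directly, and the third shows that A1 and A5 cannot both be dropped from Theorem \ref{T2}. The proofs of the theorems do not depend on these examples.

\begin{exmp}[Euclidean depth]
Let $d=1$, and let $F$ have mean zero, finite variance and a density bounded by $L$. Take $D(x;F)=1/(1+x^2)$ and $D(x;F_m)=1/(1+(x-\bar X)^2)$. The function $H(1/(1+s^2))=P(|X|\ge s)$ is $2L$-Lipschitz in $s\ge0$, so we may take $\eps=2L|\bar X|$, and $E\eps^2=O(m^{-1})$.

Put $\phi(x,t)=P(|X-t|\le|x-t|)=|F(x)-F(2t-x)|$, which is $2L$-Lipschitz in $t$. Then
$$B_m=\frac1m\sum_{i=1}^m\big[\phi(X_i,\bar X)-\phi(X_i,0)\big]=\int_0^{\bar X}\psi_m(t)\,dt,\qquad \psi_m(t)=\frac1m\sum_{i=1}^m\partial_t\phi(X_i,t).$$
Since $E\phi(X_1,t)=1/2$ for all $t$, the summands of $\psi_m(t)$ are centred for almost every $t$, and so $E|\psi_m(t)|\le2Lm^{-1/2}$. On the event $|\bar X|\le Am^{-1/2}$ we have $|B_m|\le\int_{|t|\le Am^{-1/2}}|\psi_m(t)|\,dt$, and this integral has mean at most $4LA/m$. As $\bar X=O_p(m^{-1/2})$, it follows that $B_m=O_p(m^{-1})$.
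\end{exmp}

\begin{exmp}[Halfspace depth]\label{half}
Let $d=1$ and let $F$ be continuous. Take $D(x;F)=\min\{F(x),1-F(x-)\}$, and likewise for $F_m$. Here A1 holds with $C=2$. A3 with $\alpha=2$ follows from the Dvoretzky--Kiefer--Wolfowitz inequality $P(\sup|F_m-F|>t)\le2\exp(-2mt^2)$; see \cite{massart}.

A point has sample depth at least that of the order statistic $X_{(i)}$ exactly when it lies between $X_{(i)}$ and $X_{(m+1-i)}$. Hence, with $W_i=F(X_{(i)})$,
$$B_m=\frac1m\sum_{i=1}^m|W_i-W_{m+1-i}|-\frac2m\sum_{i=1}^m\Big|W_i-\frac12\Big|\le0$$
by the triangle inequality. From $EW_i=i/(m+1)$ we get
$$E|B_m|=\frac12-\frac{\lfloor m^2/2\rfloor}{m(m+1)}\in\Big[\frac1{2(m+1)},\frac1{2m}\Big].$$
So $R_{mn}=O_p(m^{-1})$, in agreement with \cite[Theorem 2.6]{gkn}. However, A6 would imply $EB_m=0$. It therefore fails here for every choice of $\Gamma_m$, contrary to \cite[Example 3]{gao}.
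\end{exmp}

\begin{exmp}[An unbounded depth density]\label{counter}
This example uses an artificial ordering function, as the assumptions allow (compare \cite[Remark 2]{zh}). Let $F$ be uniform on $(0,1)$, $n=m$ and $b=m^{-1/4}$. On $(0,1)$ put $T(x)=b-x$ for $x<b$ and $T(x)=x$ otherwise. Take $D(x;F)=x^2$ and $D(x;F_m)=T(x)^2$, both being zero outside $(0,1)$. Then $\Delta_m\le m^{-1/2}$, the variable $T(X)$ is uniform, and A3, A4 and A6 hold with $\Gamma_m$ trivial.

Applying \eqref{var} with $T$ as both the population depth and the sample depth gives $Q(F_m,G_m)-\frac12=\frac1m\sum_i[T(Y_i)-T(X_i)]+O_p(m^{-1})$. Since $u(x)=x$,
$$R_{mm}=\frac1m\sum_{i=1}^m\big[g(X_i)-g(Y_i)\big]+O_p(m^{-1}),\qquad g(x)=(2x-b)I(x<b).$$
Here $|g|\le b$, $Eg(X)=0$ and $Eg(X)^2=b^3/3$. By Lindeberg's theorem $m^{7/8}R_{mm}\xrightarrow{d}N(0,2/3)$, so the rate $m^{-1}$ fails.

Because $D(\cdot;F)$ is injective on $(0,1)$, we also have $\eta_1(z)=\eta_2(z)=0$ there. If A5(ii) were read as a total derivative, with $z$ moving so that $D(z;F)=\xi$, then A5 would hold and the theorem of \cite{gao} would fail for this ordering function. With A1 added, Theorem \ref{T2} applies however A5 is read.
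\end{exmp}

\subsection{Some variants}

Let $\sigma^2=\frac1{12}(\frac1m+\frac1n)$ and $S=(\bar V-\bar U)/\sigma$. The maximum statistic of Shi et al.\ \cite{szf} and the minimum statistic of Chen et al.\ \cite{cls} are
\begin{align*}
M_{m,n}&=\sigma^{-2}\max\big\{(Q(F_m,G_n)-\tfrac12)^2,\ (Q(G_n,F_m)-\tfrac12)^2\big\},\\
M^*_{m,n}&=\sigma^{-1}\big[\tfrac12-\min\{Q(F_m,G_n),\ Q(G_n,F_m)\}\big].
\end{align*}
Corollaries 2 and 3 of \cite{gao} now hold without any term in $\rho_m$.

\begin{corollary}\label{C1}
Under the assumptions of Theorem \ref{T2}, if $m/n$ tends to a positive constant, then
$$Q(F_m,G_n)+Q(G_n,F_m)-1=O_p(m^{-1}),$$
$$M_{m,n}=S^2+O_p(m^{-1/2}),\qquad M^*_{m,n}=|S|+O_p(m^{-1/2}).$$
Both $M_{m,n}$ and $(M^*_{m,n})^2$ converge in distribution to $\chi_1^2$.
\end{corollary}

\section{Conclusion and discussion}

The rate $m^{-1}$ follows from first-order information about the sample depth. Under A1 and A3 with $\alpha=2$, a depth rank is within order $m^{-1/2}$ of its population value, and averaging over the second sample gains a factor $n^{-1/2}$. Assumption A6 gives the corresponding gain for the reference sample, by making the $a_i$ uncorrelated. Example \ref{half} shows that A6 is restrictive, and we do not claim it for any of the standard depths. For those, \eqref{criterion} reduces the question to the one-sample quantity $B_m$, which we have bounded directly only in two univariate cases.

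\section{Appendix}

\subsection{A lemma and its proof}

The lemma is needed only when A1 is not assumed.

\begin{lemma}\label{L1}
If A5 holds and A1 fails, then almost surely $I(X_i,Y_j,F_m)=I(X_i,Y_j,F)$ for all $i$ and $j$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{L1}]
We have $(e(X_i)-e(Y_j))^2\le2(e(X_i)-e(X))^2+2(e(Y_j)-e(X))^2$. Take the expectation over $X$ given $D(X;F)=\xi$ and multiply by $f(\xi)$. For almost every $\xi$, this gives
$$f(\xi)\big(e(X_i)-e(Y_j)\big)^2\le2f(\xi)\eta_2(X_i,\xi)+2f(\xi)\eta_2(Y_j,\xi).$$
The right side is bounded in $\xi$ by \eqref{finite}, while $f$ is not essentially bounded because A1 fails. Hence $e(X_i)=e(Y_j)$, that is, $D(X_i;F_m)-D(Y_j;F_m)=D(X_i;F)-D(Y_j;F)$.
\end{proof}

\begin{remark}\label{other}
One could also read A5(ii) with $D(\cdot;F_m)$ in place of $e$ in the definition of $\eta_2(z,\xi)$, which gives the same value at $\xi=D(z;F)$. If A1 failed, the same proof would give $D(X_1;F_m)=D(Y_1;F_m)$ almost surely. Then $0<|D(X_1;F)-D(Y_1;F)|\le2\Delta_m$ almost surely for all large $m$, contradicting A3. So this reading implies A1, and Theorem \ref{T2} covers it too.
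\end{remark}

\subsection{Proofs of the theorems}

\begin{proof}[Proof of Theorem \ref{T1}]
Since $H$ is nondecreasing, $D(x;F_m)\le D(y;F_m)$ implies $u(x)\le u(y)+2\eps$, and the reverse inequality implies $u(y)\le u(x)+2\eps$. Thus, for all $x$ and $y$,
\begin{equation}\label{bracket}
I\big(u(x)<u(y)-2\eps\big)\le I(x,y,F_m)\le I\big(u(x)\le u(y)+2\eps\big).
\end{equation}

\emph{The conditional variance.} Put $r_j=\frac1m\sum_iI(X_i,Y_j,F_m)$, so that
$$R_{mn}=\frac1n\sum_{j=1}^n(r_j-V_j)+\bar U-\frac12 .$$
Given $\bX$, the terms $r_j-V_j$ are independent and identically distributed, and $\bar U$ is constant. Hence
\begin{equation}\label{iid}
E(R_{mn}-B_m)^2=E\operatorname{Var}(R_{mn}\mid\bX)\le\frac1nE(r_1-V_1)^2 .
\end{equation}
Let $K_m$ be the empirical distribution function of $U_1,\dots,U_m$, let $K$ be the uniform distribution function, both defined on all of $\mathbb R$, and put $Z=K_m-K$. Set $y=Y_1$ in \eqref{bracket} and average over $x=X_1,\dots,X_m$. Since $V_1$ is uniform and independent of $\bX$, almost surely no $U_i$ equals $V_1-2\eps$, and so
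$$K_m(V_1-2\eps)\le r_1\le K_m(V_1+2\eps).$$
As $|K(V_1\pm2\eps)-V_1|\le2\eps$, we get $|r_1-V_1|\le2\eps+\max_\pm|Z(V_1\pm2\eps)|$, and therefore
$$(r_1-V_1)^2\le8\eps^2+2Z(V_1-2\eps)^2+2Z(V_1+2\eps)^2 .$$
Both $Z$ and $\eps$ are determined by $\bX$, so integrating over $V_1$ first removes the shift:
$$EZ(V_1\pm2\eps)^2=E\int_0^1Z(v\pm2\eps)^2\,dv\le E\int_{\mathbb R}Z(t)^2\,dt=\int_0^1\frac{t(1-t)}m\,dt=\frac1{6m}.$$
Thus $E(r_1-V_1)^2\le8E\eps^2+2/(3m)$, and \eqref{iid} gives \eqref{var}.

\emph{The conditional mean.} Set $x=X_i$ in \eqref{bracket} and integrate over $y$ with respect to $F$, under which $u(y)$ is uniform. This gives
$$1-U_i-2\eps\le\int I(X_i,y,F_m)\,dF(y)\le1-U_i+2\eps,$$
so $|a_i|\le2\eps$ by \eqref{ai}. For $i\ne k$,
$$E(a_ia_k)=E\big[I(X_i,Y_1,F_m,F)\,I(X_k,Y_2,F_m,F)\big]=0.$$
The first equality follows by conditioning on $\bX$, and the second by conditioning on $\Gamma_m$ and using A6. By \eqref{B}, $EB_m^2=m^{-2}\sum_iEa_i^2\le4E\eps^2/m$, which is \eqref{mean}.
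\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
If A1 holds, then $H$ is $C$-Lipschitz and Theorem \ref{T1} applies with $\eps=C\Delta_m$. By \eqref{total},
\begin{equation}\label{final}
ER_{mn}^2\le C^2\Big(\frac4m+\frac8n\Big)E\Delta_m^2+\frac2{3mn},
\end{equation}
which is $O(m^{-2}+(mn)^{-1})$ by A3.

If A1 fails, then A5 holds. By Lemma \ref{L1}, $R_{mn}$ is almost surely unchanged when $D(\cdot;F_m)$ is replaced by $D(\cdot;F)$. After this replacement $\eps=0$ and $B_m=0$, so \eqref{var} gives $ER_{mn}^2\le2/(3mn)$.

Finally, because $F=G$, exchanging the two samples shows that $\tilde R_{mn}$ has the same distribution as $R_{nm}$. This gives the second mean square bound. The $O_p$ statements follow from Markov's inequality.
\end{proof}

\begin{proof}[Proof of Corollary \ref{C1}]
By Theorem \ref{T2}, the two $Q$ statistics, centred at $1/2$ and divided by $\sigma$, equal $S+O_p(m^{-1/2})$ and $-S+O_p(m^{-1/2})$. By the central limit theorem, $S\xrightarrow{d}N(0,1)$. Substituting into the definitions gives each assertion.
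\end{proof}

\end{document}
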